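# Learning Empirical Evidence Equilibria under Arbitrary Environmental Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Empirical Evidence Equilibrium (EEE) framework, agents interact through a shared environment that each observes through a private signal. Independent Q-value iteration is known to reach an EEE when the agents' effect on the environment is sufficiently weak. In this work, we let the environment depend on the joint action in a completely arbitrary way. We prove that $n$ heterogeneous agents with finite-depth memories, each using only its own observations, can still reach an approximate EEE in a number of stages polynomial in $n$. The degree of the polynomial is governed by the size of the environment and does not depend on the strength of the coupling. For memoryless agents and an environment with $|\mathcal W|$ states, the optimal degree is $|\mathcal W|/2$ up to an absolute additive constant, and the lower bound holds at every positive coupling value. We further extend the result to fully rational agents. With no assumption on the dynamics, the number of episodes needed to learn an approximate Nash equilibrium of the partially observed game with horizon $H$ is $n^{|\mathcal W|^H/2\pm O(1)}$.

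## I. Introduction

Large multi-agent systems are often held together by a small shared medium, such as a market regime, a resource level, or the state of a communication channel. Agents affect this medium jointly and observe it imperfectly. The Empirical Evidence Equilibrium (EEE) of Dudebout and Shamma [2], [3] describes the steady states of such systems. Each agent optimizes against a simple model of its signals, and the model agrees with the signal frequencies that the agent experiences.

Hamed, Marden, and Shamma [1] asked whether independent learners can reach an EEE. They proved convergence of Q-value iteration when the transition kernels are close to action-independent ones, and left open the regime in which the agents govern the environment. Their contraction estimate also multiplies the coupling by the number of joint states of the other agents, a factor that is exponential in the population size $n$.

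Several related lines of work obtain equilibria without weak coupling. Hypothesis testing, regret testing, and satisficing [4]–[6] search the joint strategy space, whose size is exponential in $n$. In general games this cost is unavoidable, even for a central planner [7], [8]. Polynomial bounds for Nash equilibria are known when every agent has a small influence on an aggregate [9], [10], or when agents are anonymous [11]. Recent scalable results for stochastic games use a potential with decoupled dynamics [12], a cooperative mean-field structure [13], or independent chains with a variational stability condition [14].

The setting of interest here has none of these properties. The environment kernel is an arbitrary, unknown table with exponentially many entries. A single agent may control the environment, and the identity of that agent may depend on what the others do. We use only the defining feature of the model in [1]: all interaction passes through the environment state $w\in\mathcal W$.

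The present work shows that this feature is sufficient. With the accuracy, the agents' individual sizes, and the regularity constants held fixed, we prove the following.

- Agents whose models depend on their last $\ell$ signals reach an approximate EEE in $O(n^{|\mathcal W|^{\ell+1}/2+18})$ stages of a single trajectory. A polynomial bound also holds for models that depend on the local state, under a condition on the local kernels that does not involve $n$ (Theorem 3.5).
- In the episodic game with horizon $H$, agents reach an approximate Nash equilibrium in $O(n^{|\mathcal W|^H/2+18})$ episodes, for arbitrary environment and local kernels (Theorem 3.7).
- Even a central planner needs $\Omega(n^{|\mathcal W|/2-1})$ stages for the first task with $\ell=0$, and $\Omega(n^{|\mathcal W|^H/2-1})$ episodes for the second (Theorem 3.8).

Our starting point is the principle that only a few agents can be pivotal for an outcome with few values, due to Fudenberg, Levine, and Pesendorfer [15] and to Al-Najjar and Smorodinsky [16]. That principle concerns one strategy profile at a time, whereas the pivotal agents change during learning. Our main step is a fixed-point argument that selects the pivotal agents together with the equilibrium.

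Several ingredients have earlier sources. Searching a grid of aggregate values comes from [9], [10]. The fixed-point argument is in the spirit of Fan's best-approximation theorem [17], and it uses a shrinkage map known from the study of widths of $\ell^p$ balls [18]. Passing information through play is a standard device in uncoupled learning [19], [20]. The lower bounds are reductions from a theorem of Chen and Teng [21].

## II. The Stochastic Game Framework

We use the model of [1]. Agent $i\in\mathcal I=\{1,\dots,n\}$ has local states $\mathcal X_i$, actions $\mathcal A_i$, signals $\mathcal S_i$, and memory states $\mathcal Z_i$. Each of these sets has at most $B$ elements. The environment has a finite state space $\mathcal W$ with $|\mathcal W|\ge2$. The system evolves as

$$
w^+\sim\Phi(w,a),\qquad s_i\sim M_i(w),\qquad x_i^+\sim\varphi_i(x_i,s_i,a_i),\qquad z_i^+=l_i(z_i,s_i),
$$

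where all draws are conditionally independent. The action $a_i$ is chosen before $s_i$ is seen. The stage payoff satisfies $|g_i(x_i,a_i,s_i)|\le1$, and the discount factor satisfies $\delta_i\le\delta<1$.

Let $\varepsilon_\Phi$ and $\varepsilon_\varphi$ bound the row-wise $\ell^1$ distances of $\Phi$ and $\varphi_i$ from action-independent kernels $\Phi_U$ and $\varphi_{U,i}$. The coupling value of [1] is $\lambda=\varepsilon_\Phi+n\varepsilon_\varphi$. None of our upper bounds restricts $\varepsilon_\Phi$.

Agent $i$ presumes that $s_i\sim\mu_i(y_i)$, where the *model state* $y_i$ is either $z_i$ or $(z_i,x_i)$. The first choice gives an exogenous signal model in the spirit of [3], and the second is the choice made in [1]. They coincide when there are no local states. In both cases, $\mu_i$ defines a discounted decision problem on the states $(z_i,x_i)$, with optimal Q-values $Q_i$. Strategies are stationary, with $a_i\sim\sigma_i(z_i,x_i)$.

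**Assumption 2.1.** Under every strategy profile $\sigma$, the chain $(w,z,x)$ has a unique stationary distribution $\pi^\sigma$, and the following hold.

**Mixing:** From any initial state, the chain is within total variation distance $1/4$ of $\pi^\sigma$ after $t_{\rm mix}\ge1$ stages.

**Minimal mass:** $\pi^\sigma(y_i)\ge m>0$ for all $i$ and $y_i$.

**Definition 2.2.** The pair $(\sigma,\mu)$ is a **$(\tau,\varepsilon)$-EEE** if the following hold for every agent.

**Optimality:** $\sigma_i(z_i,x_i)=\operatorname{softmax}_\tau Q_i(z_i,x_i,\cdot)$, where $Q_i$ is computed from $\mu_i$.

**Consistency:** $|\mu_i(y_i)[s_i]-\pi^\sigma(s_i\mid y_i)|\le\varepsilon$ for all $y_i$ and $s_i$.

For $\varepsilon=0$ and $y_i=(z_i,x_i)$, this is the approximate EEE of [1]. In every state, the expected Q-value of the chosen action is within $\tau\ln B$ of the maximum.

The next assumption concerns each agent separately.

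**Assumption 2.3.** The memory $z_i$ is a function of the agent's last $\ell\ge0$ signals, and one of the following holds.

**(a) Memory-based models:** $y_i=z_i$. The kernels $\varphi_i$ are arbitrary.

**(b) State-based models:** $y_i=(z_i,x_i)$. There are $\alpha>0$ and distributions $\vartheta_i(s_i)$ such that $\varphi_i(x_i,s_i,a_i)\ge\alpha\vartheta_i(s_i)$, and $\varepsilon_\varphi\le\alpha/(2BL_0)$.

Here $L_0\ge1$ is the Lipschitz constant of a single agent's softmax response, defined in the proof of Theorem 3.5. It depends only on $B,\delta,\tau$, and $m$.

We call learning dynamics **independent** if agent $i$ observes only its own signals, local states, and actions. The agent knows $g_i,\varphi_i,l_i,\delta_i$, its label $i$, the time, and the numerical parameters of the problem, such as $n$, $|\mathcal W|$, and $t_{\rm mix}$. It does not know $\Phi$, any $M_j$, or the payoffs of others. There is no communication channel and no shared randomness.

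## III. Evidence Search Dynamics

Agent $i$ holds a *belief* $\theta_i$ about the statistics of its observations and plays a smooth response to it. The statistics that actually result from the belief profile $\theta$ form its *evidence* $F_i(\theta)$. Equilibria correspond to approximate fixed points of $F$. The specific choices of beliefs and evidence are given in the appendix.

Beliefs and evidence lie in a polytope $K_i$ in a space of dimension at most $D$. We write $|\cdot|$ for the $\ell^1$ norm, and let $b$ bound this norm on each $K_i$. Put $K=\prod_iK_i$, and for $u=(u_i)_i$ define

$$
\|u\|_\infty=\max_i|u_i|,\qquad \|u\|_2^2=\sum_i|u_i|^2,\qquad \|u\|_{[k]}=\frac1k\max_{|J|\le k}\sum_{i\in J}|u_i| .
$$

The last expression is a norm, and it is at most $\min\{\|u\|_\infty,\|u\|_2/\sqrt k\}$. Fewer than $k$ agents have $|u_i|>\|u\|_{[k]}$. Let $\mathcal P_d$ be the set of probability vectors in $\mathbb R^d$. For $A=(A^1,\dots,A^d)\in K^d$ and $p\in\mathcal P_d$, write $Ap=\sum_\omega p_\omega A^\omega$.

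**Definition 3.1.** A map $F:K\to K$ is **compressible**, with parameters $d,k,R,L\ge1$ and $\zeta\in(0,1]$, if there are $A\in K^d$ and a map $p:K\to\mathcal P_d$ with the following properties.

**(C1)** $\|F(\theta)-F(\theta')\|_\infty\le L\|\theta-\theta'\|_2$ for all $\theta,\theta'$.

**(C2)** $\|F(\theta)-Ap(\theta)\|_{[k]}\le\zeta$ for all $\theta$.

**(C3)** For each $\theta^\circ$ there is a set of at most $R$ agents such that, for every $i$ outside it, $|F_i(\theta)-(Ap(\theta))_i|\le\zeta$ whenever $\theta$ differs from $\theta^\circ$ in fewer than $k$ agents.

In our applications, $p(\theta)$ is the law of a short trajectory of the environment, and $(Ap)_i$ is the evidence that agent $i$ would collect if this trajectory were exogenous. Thus (C2) says that all but a few agents are effectively weakly coupled. Condition (C3) says that small coalitions can make only a bounded set of agents pivotal. The next proposition shows why both hold for every $\Phi$.

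**Proposition 3.2.** *Let $\xi_0,\dots,\xi_n$ be independent. Suppose that the law of $\xi_0$ is fixed, that the law of $\xi_i$ depends only on $\theta_i$, and that any two possible laws of $\xi_i$ have density ratio at most $\Lambda$. Let $\Omega$ be a fixed function of $(\xi_0,\dots,\xi_n)$ with values in a set of size $d\ge2$, and let $p(\theta)$ be its law. Let $\Delta_i(\theta)$ be the total variation distance between the law of $(\xi_i,\Omega)$ and the product of its marginals. Suppose that, for some $c>0$ and $A\in K^d$,*

$$
|F_i(\theta)-(Ap(\theta))_i|\le c\,\Delta_i(\theta)+\zeta/2\qquad\text{for all } i,\theta. \tag{1}
$$

*Then (C2) and (C3) hold with*

$$
k=\lceil 2c^2\zeta^{-2}\ln d\rceil,\qquad R=\min\{n,\lceil4c^2\zeta^{-2}kd\Lambda^{2k}\rceil\}.
$$

We first describe the dynamics as run by a coordinator who knows neither $A$ nor $p(\cdot)$. A *trial* of a profile $\theta$ returns an observation $\hat F$ with $\|\hat F-F(\theta)\|_\infty\le\zeta$. The coordinator fixes three objects:

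- a partition of $\mathcal P_d$ into $N_0=N_0(d,b,\zeta)$ cells of $\ell^1$ diameter at most $\zeta/b$, each with a representative;
- the grid $\mathcal G$ of vectors in $\mathcal P_d$ whose entries are multiples of $1/q$, where $q=\lceil2bdL\sqrt n/\zeta\rceil$;
- for each $i$, a net of $K_i$ with radius $\zeta/(2L\sqrt k)$.

Starting with no stored observations, the coordinator iterates as follows.

1) **Model update:** Choose $\hat A\in K^d$ such that each stored observation is within $\|\cdot\|_{[k]}$-distance $3\zeta$ of $\hat Ap$ for some representative $p$. Set $E(p)=\emptyset$ for all $p\in\mathcal G$.

2) **Sparse trials:** Let $J(p)$ be the union of the sets $E(p')$ over all $p'\in\mathcal G$ within sup-distance $3/q$ of $p$. A *candidate at $p\in\mathcal G$* is a profile that equals $\hat Ap$, except that fewer than $k$ agents of $J(p)$ use points of their nets. Try every candidate at every $p$. Whenever the observation satisfies $\|\hat F-\hat Ap\|_{[k]}\le13\zeta$, add to $E(p)$ each agent with $|\hat F_i-(\hat Ap)_i|>18\zeta$. Continue until no untried candidate remains.

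3) **Consistency test:** If some trial has $\|\hat F-\theta\|_\infty\le24\zeta$, output its profile $\theta$. Otherwise, store an observation whose $\|\cdot\|_{[k]}$-distance from $\hat A\mathcal P_d$ exceeds $8\zeta$, and return to step 1.

**Proposition 3.3.** *If $F$ is compressible, every step above can be carried out. The search outputs $\theta$ with $\|F(\theta)-\theta\|_\infty\le25\zeta$ after at most*

$$
N=C\,L^{d+kD}R^{k}\,n^{(d-1)/2}
$$

*trials, where $C$ depends only on $d,k,D,b$, and $\zeta$.*

The coordinator can be removed. If one agent's revision disturbs another agent's evidence, replaying that revision lets the first agent signal to the second. If it causes no disturbance, the second agent can ignore it.

**Proposition 3.4.** *Let $F$ be compressible. Suppose that in each round every agent chooses its own belief and then observes only its own evidence, with error at most $\gamma=\zeta/(16n^3)$. There are local rules that produce a profile with $\|F(\theta)-\theta\|_\infty\le26\zeta$ after at most $Cn^{12}N$ rounds, where $C$ depends only on $D,b$, and $\zeta$.*

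These propositions yield our first main result.

**Theorem 3.5.** *Fix $\tau>0$ and $\varepsilon,\eta\in(0,1/2]$, and suppose Assumptions 2.1 and 2.3 hold. Set $h=\ell$ in case (a), and $h=\ell+\lceil\alpha^{-1}\ln(416L_0/\varepsilon)\rceil$ in case (b). There are independent dynamics that, for every such game and every initial state, reach a $(\tau,\varepsilon)$-EEE with probability at least $1-\eta$ after*

$$
T\le C\,n^{|\mathcal W|^{h+1}/2+18}\,\ln(1/\eta)
$$

*stages. The constant $C$ depends only on $|\mathcal W|,B,\ell,\delta,\tau,m,\alpha,\varepsilon$, and $t_{\rm mix}$. Moreover, $T\le(2n\,t_{\rm mix})^{C'}\ln(1/\eta)$, where $C'$ depends on the same parameters except $t_{\rm mix}$.*

We further consider fully rational agents, who account for their own effect on the environment.

**Definition 3.6.** An **episode** with horizon $H\ge1$ starts from a fixed $w^0$ and independent local states $x_i^0$, the law of $x_i^0$ being known to agent $i$. Agent $i$ receives $\sum_{t=0}^H\delta_i^tg_i(x_i^t,a_i^t,s_i^t)$, where $\delta_i=1$ is now allowed. A profile of independently randomized strategies is an **$\varepsilon$-Nash equilibrium** if no agent can gain more than $\varepsilon$ in expectation by using any other strategy based on its entire private history.

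**Theorem 3.7.** *Fix $\varepsilon,\eta\in(0,1/2]$. There are independent dynamics that, for all kernels $\Phi,M_i,\varphi_i$, reach an $\varepsilon$-Nash equilibrium with probability at least $1-\eta$ after at most*

$$
C\,n^{|\mathcal W|^H/2+18}\,\ln(1/\eta)
$$

*episodes. The constant $C$ depends only on $|\mathcal W|,B,H$, and $\varepsilon$. With a coordinator, $Cn^{(|\mathcal W|^H-1)/2}\ln(n/\eta)$ episodes suffice.*

Theorem 3.7 uses neither Assumption 2.1 nor Assumption 2.3, and its exponent does not depend on $\varepsilon$ or $B$. By truncation, it also gives a polynomial bound for discounted infinite-horizon games that can be restarted.

For the converse, a *central learner* knows everything about the game except $\Phi$. It may sample $\Phi(w,a)$ at any pairs $(w,a)$ that it chooses adaptively, and it must succeed with probability at least $1/2$ in every game.

**Theorem 3.8.** *The following hold for all sufficiently large $n$, with $c_0>0$ depending only on $|\mathcal W|$ and $H$.*

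*(i) Let $|\mathcal W|\ge3$, $\lambda\in(0,1]$, and $0<\tau,\varepsilon\le\lambda/(24|\mathcal W|^2)$. A central learner needs $c_0n^{|\mathcal W|/2-1}$ samples to find a $(\tau,\varepsilon)$-EEE. This holds for games with coupling value at most $\lambda$, two actions per agent, no local states, $\ell=0$, and $t_{\rm mix}=1$.*

*(ii) Let $|\mathcal W|^H\ge3$ and $\varepsilon\le|\mathcal W|^{-2H}/100$. A central learner needs $c_0n^{|\mathcal W|^H/2-1}$ samples to find an $\varepsilon$-Nash equilibrium. This holds for games in which $B$ depends only on $|\mathcal W|$ and $H$.*

The exponent in Theorem 3.7 is therefore optimal up to an absolute additive constant, for every $|\mathcal W|$ and $H$. With a coordinator, the upper and lower bounds differ by a factor $O(\sqrt n\ln n)$. The exponent in Theorem 3.5(a) is optimal up to an additive constant for memoryless agents, even among games with an arbitrarily small fixed coupling value.

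## IV. Numerical Illustration

The first example shows why we depart from Q-value iteration. The second shows why the pivotal agents must be identified during the search.

**Example 4.1.** Let $n$ be odd and $\mathcal W=\mathcal A_i=\{0,1\}$. Agents observe $s_i=w$, have no memory or local state, and receive $g_i=\mathbf 1\{a_i\ne s_i\}$. The next state equals the majority action with probability $(1+\lambda)/2$, so the coupling value is $\lambda$.

Consider the softmax Q-value iteration of [1] from a symmetric initialization. The gap $u=Q_i(1)-Q_i(0)$ evolves as

$$
u^+=-\lambda\Big(2\,\mathbb P\big[\mathrm{Bin}\big(n,(1+e^{-u/\tau})^{-1}\big)>n/2\big]-1\Big).
$$

This map is strictly decreasing, and its only fixed point is $u=0$. Its slope there is

$$
-\frac{\lambda n}{2\tau}\binom{n-1}{(n-1)/2}2^{-(n-1)}\sim-\frac\lambda\tau\sqrt{\frac n{2\pi}} .
$$

For $\lambda=0.5$, $\tau=1$, and $n=101$, the slope is approximately $-2.01$, so no trajectory with $u\ne0$ converges. The same failure occurs for any fixed $\lambda,\tau>0$ once $n$ is large. The $\sqrt n$ sensitivity seen here determines the mesh of $\mathcal G$ and accounts for the factor $1/2$ in our exponents.

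**Example 4.2.** Replace the kernel by $w^+=a_{\iota(a)}$, where $\iota(a)=1+\lfloor n^{-2/3}\sum_ja_j\rfloor$. Suppose all agents play $1$ with probability $(j-\frac12)n^{-1/3}$, for an integer $1\le j\le n^{1/3}$. The sum fluctuates by $O(\sqrt n)$, so agent $j$ dictates the environment with probability $1-o(1)$. Hence no fixed bounded set contains all the pivotal agents. The sets $E(p)$ in step 2 follow them as the profile changes.

## V. Conclusion

We studied agents who interact through a finite environment with an arbitrary dependence on their joint action. Independent learners can reach an approximate EEE, and in the episodic game an approximate Nash equilibrium, in time polynomial in the number of agents. Up to an additive constant, the exponent is half the number of relevant environment trajectories. We proved that this exponent is optimal for Nash equilibria at every horizon and for EEE with memoryless agents.

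The dynamics form a synchronized search protocol, and the constants are very large. The results identify what can be learned and how the cost scales with $n$, but they do not supply a practical algorithm. Two questions remain open. The first is the exact EEE exponent for $\ell\ge1$. The second is whether the bound on $\varepsilon_\varphi$ in Assumption 2.3(b) can be removed. We use that bound to give each agent a unique self-consistent response to an exogenous signal process.

## Appendix

The proofs follow the order of the statements in Section III.

### Proof of Proposition 3.2

**(1) Few agents are pivotal.** By independence, the mutual informations satisfy

$$
\sum_{i=1}^nI(\xi_i;\Omega)\le I(\xi_1,\dots,\xi_n;\Omega)\le\ln d .
$$

Pinsker's inequality gives $\sum_i\Delta_i(\theta)^2\le\frac12\ln d$. By (1),

$$
\|F(\theta)-Ap(\theta)\|_{[k]}\le c\sqrt{\frac{\ln d}{2k}}+\frac\zeta2\le\zeta ,
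$$

which is (C2).

**(2) Few agents can be made pivotal.** Fix $\theta^\circ$, and let $\mathbb E^\circ$ denote expectation under it. For each $\omega$, take the Efron–Stein decomposition [22, Ch. 8]

$$
\mathbf 1\{\Omega=\omega\}=\sum_{T\subseteq\{0,\dots,n\}}f_T^\omega .
$$

Its terms are orthogonal, and $f_T^\omega$ depends only on $\xi_T$. Conditioning on $\xi_S$ retains exactly the terms with $T\subseteq S$. Define

$$
I_{i\omega}=\sum_{T\ni i,\ |T|\le k}\mathbb E^\circ\big[(f_T^\omega)^2\big].
$$

Each $T$ is counted at most $k$ times, so $\sum_{i,\omega}I_{i\omega}\le k\sum_\omega p_\omega(\theta^\circ)=k$.

Let $\theta$ differ from $\theta^\circ$ on a set $S$ with $|S|<k$, and fix $i$. Let $\varrho$ be the density of $\xi_{S\setminus\{i\}}$ under $\theta$ relative to $\theta^\circ$. Let $f$ be the sum of the terms $f_T^\omega$ with $i\in T\subseteq S\cup\{i\}$. Then

$$
\mathbb P_\theta(\Omega=\omega\mid\xi_i)=\text{constant}+\mathbb E^\circ[f\varrho\mid\xi_i].
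$$

It follows that

$$
\mathbb E_\theta\big|\mathbb P_\theta(\Omega=\omega\mid\xi_i)-p_\omega(\theta)\big|\le2\,\mathbb E_\theta\big|\mathbb E^\circ[f\varrho\mid\xi_i]\big|\le2\Lambda^k\,\mathbb E^\circ|f|\le2\Lambda^k\sqrt{I_{i\omega}} .
$$

The left side, summed over $\omega$, equals $2\Delta_i(\theta)$. By Cauchy–Schwarz,

$$
\Delta_i(\theta)^2\le d\Lambda^{2k}\sum_\omega I_{i\omega}.
$$

This bound does not depend on $\theta$, and its sum over $i$ is at most $kd\Lambda^{2k}$. It therefore exceeds $\zeta^2/(4c^2)$ for at most $R$ agents. For all other agents, (1) gives (C3). ∎

### Proof of Proposition 3.3

**(1) Bounding the number of iterations.** Assign to each trial $\theta$ the cell containing $p(\theta)$. If $p$ and $p'$ lie in the same cell, then $\|Ap-Ap'\|_\infty\le\zeta$. By (C2), each observation is within $\|\cdot\|_{[k]}$-distance $3\zeta$ of $Ap$, where $p$ represents its cell. Hence $\hat A=A$ is always feasible in step 1.

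Similarly, two observations assigned to the same cell are within distance $5\zeta$. A newly stored observation is more than $8\zeta$ from $\hat A\mathcal P_d$, while the earlier ones are within $3\zeta$ of that set. The stored observations therefore belong to distinct cells, and there are at most $N_0+1$ iterations.

**(2) Bounding the number of trials.** Fix an iteration and $p\in\mathcal G$. Let $E^*$ be the set given by (C3) for $\theta^\circ=\hat Ap$. Consider the trials at $p$ with $\|\hat F-\hat Ap\|_{[k]}\le13\zeta$, and choose one reference trial for each cell that occurs among them.

Let $\hat F$ be the observation of one of these trials, and let $\hat F'$ be the reference observation of its cell. By (C3), $|\hat F_i-\hat F_i'|\le5\zeta$ for $i\notin E^*$. Also, $|\hat F_i'-(\hat Ap)_i|>13\zeta$ for fewer than $k$ agents. Every agent added to $E(p)$ is thus in $E^*$ or is one of these exceptions for some reference trial. Consequently,

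$$
|E(p)|\le R+kN_0,\qquad |J(p)|\le7^d(R+kN_0).
$$

The nets can be chosen with at most $CL^D$ points, and $|\mathcal G|\le(q+1)^{d-1}$. The total number of trials is therefore at most

$$
(N_0+1)(q+1)^{d-1}\big(1+7^d(R+kN_0)CL^D\big)^{k-1},
$$

which is bounded by $N$ for a suitable constant.

**(3) Constructing a sparse fixed point.** It remains to show that one of the two alternatives in step 3 is always available. Take the sets $E(p)$ at the end of step 2. For each $i$, choose a continuous function $\chi_i:\mathcal P_d\to[0,1]$ with two properties. It equals $1$ within sup-distance $1/q$ of the set $\{p'\in\mathcal G:i\in E(p')\}$, and it vanishes at distance $2/q$ or more from that set. If the set is empty, take $\chi_i=0$.

For $(p,\theta)\in\mathcal P_d\times K$, put $u=F(\theta)-\hat Ap$. Let $t$ be the $k$-th largest of the numbers $|u_i|$, with $t=0$ if there are fewer than $k$ agents. Then $t\le\|u\|_{[k]}$. Define

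$$
\theta_i'=(\hat Ap)_i+\chi_i(p)\,(|u_i|-t)_+\frac{u_i}{|u_i|},
$$

where the last term is zero if $u_i=0$. The point $\theta_i'$ is continuous in $(p,\theta)$. It lies on the segment from $(\hat Ap)_i$ to $F_i(\theta)$, and hence in $K_i$. The correspondence

$$
(p,\theta)\ \mapsto\ \Big(\arg\min_{p'\in\mathcal P_d}\|F(\theta)-\hat Ap'\|_{[k]}\Big)\times\{\theta'\}
$$

has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $(p^*,\theta^*)$.

From now on, $u$ and $t$ refer to this point. The quantity $\|u\|_{[k]}$ equals the distance from $F(\theta^*)$ to $\hat A\mathcal P_d$. Fewer than $k$ agents have $\theta_i^*\ne(\hat Ap^*)_i$, and each of them has $\chi_i(p^*)>0$.

**(4) Rounding to a candidate.** Choose $p_0\in\mathcal G$ within sup-distance $1/q$ of $p^*$. The agents with $\theta_i^*\ne(\hat Ap^*)_i$ belong to $J(p_0)$. Round their beliefs to their nets, and give every other agent the belief $(\hat Ap_0)_i$. This produces a candidate $\theta$ at $p_0$, which was tried with some observation $\hat F$.

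By the choice of the meshes, $\|\hat Ap_0-\hat Ap^*\|_\infty\le\zeta/(2L\sqrt n)$ and $\|\theta-\theta^*\|_2\le\zeta/L$. Using (C1),

$$
\|\theta-\theta^*\|_\infty\le\zeta,\qquad\|\hat F-F(\theta^*)\|_\infty\le2\zeta,\qquad\|(\hat F-\hat Ap_0)-u\|_\infty\le3\zeta .
$$

If $\hat F$ is more than $8\zeta$ from $\hat A\mathcal P_d$, it can be stored. Otherwise $t\le\|u\|_{[k]}\le10\zeta$, and so $\|\hat F-\hat Ap_0\|_{[k]}\le13\zeta$. This trial was then used to update $E(p_0)$, and there are two cases.

- If $i\in E(p_0)$, then $\chi_i(p^*)=1$. Hence $|F_i(\theta^*)-\theta_i^*|\le t\le10\zeta$.
- If $i\notin E(p_0)$, then $|\hat F_i-(\hat Ap_0)_i|\le18\zeta$. Hence $|F_i(\theta^*)-\theta_i^*|\le|u_i|\le21\zeta$.

Thus $\|\hat F-\theta\|_\infty\le24\zeta$, and the search stops. Any profile that passes this test satisfies $\|F(\theta)-\theta\|_\infty\le25\zeta$. ∎

### Proof of Proposition 3.4

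Conditions (C1)–(C3) remain valid when $F$ is restricted to a coalition and the other beliefs are frozen. Every coalition can therefore use the search of Proposition 3.3. We fix all choices in that search by a common deterministic rule.

**(1) Signalling by replay.** A *link with sender $j$* is a recorded pair of rounds whose belief profiles differ at most in coordinate $j$. Agent $i$ *hears* the link if its observations in those two rounds differ by more than $4\gamma$. If it does not, its true evidence differs by at most $6\gamma$.

To send a bit over a link, agent $j$ repeats one of its two beliefs, while everyone else repeats the belief that it used in those rounds. An agent who hears the link decodes the bit correctly. Its new observation is within $2\gamma$ of the matching record and more than $2\gamma$ from the other one.

The agents run phases $r=1,\dots,n^2$. Let $G_r$ be the directed graph with an edge $j\to i$, for $j\ne i$, whenever $i$ hears a link with sender $j$ that was recorded before phase $r$. Replaying each of these links once sends one bit along every edge.

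In an *exchange*, each agent writes a message, and then all agents forward all messages known to them, $n$ times in succession. Every agent thereby receives the messages of all its ancestors in $G_r$, where an agent counts as its own ancestor. A message contains the author's label, its in-neighbors, the sizes that specify $K_i$, one test bit, and its latest observation rounded to accuracy $\zeta/2$. This takes at most $Cn$ bits, and the transmitted observation has error at most $\zeta$.

**(2) The schedule.** Each agent maintains a current belief, which is initially arbitrary. A phase begins with an exchange, from which each agent learns its ancestors and its strongly connected component in $G_r$.

The phase then has $n^2$ slots, indexed lexicographically by $\{1,\dots,n\}^2$. A component owns the slot given by its number of ancestors and its smallest label. Distinct components own distinct slots, and a component acts after all other components that contain its ancestors. Each slot has three parts.

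*Test.* The current profile is played for one round, followed by an exchange. The owning component becomes active if one of its members observes evidence at distance more than $\varepsilon_r=25\zeta+8nr\gamma$ from its belief.

*Search.* There are $N$ rounds, each followed by an exchange. The members of an active component all simulate the coordinator and use these rounds for its trials. All other agents hold their current beliefs during the trials.

*Commit.* The current profile is played once more. In the next $n$ rounds, agents $1,\dots,n$ take turns adopting the output of the search, with inactive agents keeping their beliefs. The $n$ consecutive pairs of these rounds are recorded as links.

This schedule is fixed in advance. There are at most $n^5$ links, so an exchange takes at most $Cn^8$ rounds. The total number of rounds is at most $Cn^{12}N$.

**(3) A phase that adds no edge is final.** The graphs $G_r$ increase with $r$ and have at most $n(n-1)$ edges. Hence $G_{r+1}=G_r$ for some $r\le n^2$. Consider agent $i$ in this phase.

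At the end of its slot, its residual $|F_i(\theta)-\theta_i|$ is at most $\varepsilon_r+\gamma$, whether or not its component searched. Any agent $j$ that changes its current belief later in the phase is not an ancestor of $i$. Agent $i$ does not hear the corresponding link, since otherwise $G_{r+1}$ would have a new edge. Each such change therefore moves $F_i$ by at most $6\gamma$, and there are at most $n-1$ of them.

At the end of the phase, all residuals are at most $\varepsilon_r+6n\gamma$. All later tests observe residuals below $\varepsilon_{r+1}$, so no component becomes active again. The final residuals are at most $25\zeta+8n^3\gamma+6n\gamma\le26\zeta$. ∎

### Proof of Theorem 3.5

**(1) The response of one agent.** For a real array $r$ indexed by $(y_i,s_i)$, take its Euclidean projection onto the convex set of distributions that give each $y_i$ mass at least $m$. Let $\mu^r$ be the resulting conditional law of $s_i$ given $y_i$. Let $\Psi_i(r)$ be the softmax strategy for the model $\mu^r$.

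Projection, conditioning on this set, solving the discounted Bellman equation, and applying softmax are all Lipschitz maps. We may therefore fix $L_0=L_0(B,\delta,\tau,m)\ge1$ such that $r\mapsto\mu^r$ and $\Psi_i$ are $L_0$-Lipschitz from the $\ell^1$ norm to the sup-norm. Every action probability under $\Psi_i(r)$ is at least

$$
\sigma_{\min}=B^{-1}e^{-2/((1-\delta)\tau)}.
$$

Set $\zeta=\varepsilon/(26L_0)$ and $\zeta'=\zeta/16$. In case (b), the choice of $h$ gives $(1-\alpha)^{h-\ell}\le\zeta'$.

**(2) Beliefs and evidence.** We define a stochastic matrix $\Gamma_i(\sigma_i)$ from signal words $(s^0,\dots,s^h)$ to pairs $(y_i,s_i)$. A word determines $z^\ell,\dots,z^h$. In case (a), the output is $(z^h,s^h)$. In case (b), start a copy $\tilde x$ of the local state at a fixed value at time $\ell$, drive it by the word and by $\sigma_i$, and output $((z^h,\tilde x^h),s^h)$. The agent can compute $\Gamma_i$.

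In case (b), the one-step kernels of $\tilde x$ under $\sigma_i$ and $\bar\sigma_i$ differ by

$$
\sum_{a_i}(\sigma_i-\bar\sigma_i)(z,x)[a_i]\,\big(\varphi_i(x,s,a_i)-\varphi_{U,i}(x,s)\big).
$$

This vector has norm at most $B\varepsilon_\varphi\|\sigma_i-\bar\sigma_i\|_\infty$. Each kernel contracts differences of distributions by the factor $1-\alpha$. Summing a geometric series gives, for every distribution $\nu$ on words,

$$
|\nu\Gamma_i(\sigma_i)-\nu\Gamma_i(\bar\sigma_i)|\le\frac{B\varepsilon_\varphi}{\alpha}\|\sigma_i-\bar\sigma_i\|_\infty\le\frac{\|\sigma_i-\bar\sigma_i\|_\infty}{2L_0}. \tag{2}
$$

In case (a), the left side is zero.

A belief is a pair $\theta_i=(\nu,e)$, where $\nu$ is a distribution on words and $e$ is an array indexed by $(y_i,s_i)$ with $|e|\le2$. The agent plays the solution of

$$
\sigma_i=\Psi_i\big(\nu\Gamma_i(\sigma_i)+e\big).
$$

By (2), the right side is a contraction in $\sigma_i$ with factor $1/2$. The solution is thus unique and $2L_0$-Lipschitz in $\theta_i$.

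Under the resulting profile $\sigma$, let $\nu_i$ be the stationary law of agent $i$'s signal word, and let $\rho_i$ be the stationary law of $(y_i,s_i)$. The evidence is

$$
F_i(\theta)=\big(\nu_i,\ \rho_i-\nu_i\Gamma_i(\sigma_i)\big).
$$

Suppose that $\|F(\theta)-\theta\|_\infty\le26\zeta$. Then $r=\nu\Gamma_i(\sigma_i)+e$ satisfies $|r-\rho_i|\le26\zeta$. The strategy $\sigma_i$ is the softmax response to $\mu^r$, and $\mu^r$ is within $\varepsilon$ of the consistent model $\mu^{\rho_i}$. Hence the agents are at a $(\tau,\varepsilon)$-EEE.

**(3) Verifying (C1).** Let $\theta$ and $\bar\theta$ induce $\sigma$ and $\bar\sigma$. In any state, the relative entropy between the two action laws of agent $i$ is at most $B\|\sigma_i-\bar\sigma_i\|_\infty^2/\sigma_{\min}$. Relative entropy is additive over independent coordinates. By Pinsker's inequality, corresponding rows of the two joint transition matrices are within total variation distance $\beta=C\|\theta-\bar\theta\|_2$.

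The $t_{\rm mix}$-step kernel contracts total variation by the factor $1/2$, so

$$
\|\pi^\sigma-\pi^{\bar\sigma}\|_{\rm TV}\le\tfrac12\|\pi^\sigma-\pi^{\bar\sigma}\|_{\rm TV}+t_{\rm mix}\beta .
$$

The stationary laws of $h+1$ consecutive stages are therefore within $(2t_{\rm mix}+h+1)\beta$. Together with (2), this gives (C1) with $L=Ct_{\rm mix}$, where $C$ does not depend on $n$ or $t_{\rm mix}$.

**(4) Verifying (C2) and (C3).** Start the system from a fixed joint state at time $-t_0$, where $t_0=t_{\rm mix}\lceil\log_2(1/\zeta')\rceil$. From time $0$ onward, its law is within total variation distance $\zeta'$ of the stationary one.

Let $\xi_0$ consist of the uniform variables that generate the environment transitions. For each time from $-t_0$ to $h$, let $\xi_i$ contain the following independent items:

- a table with one action for each $(z_i,x_i)$, drawn independently from $\sigma_i(z_i,x_i)$;
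- a uniform variable that generates $s_i$ from $w$;
- uniform variables that generate $x_i^+$.

In case (b), the last item includes a coin that, with probability $\alpha$, makes $x_i^+$ a draw from $\vartheta_i(s_i)$.

The trajectory is a fixed function of $(\xi_0,\dots,\xi_n)$. Proposition 3.2 applies with $\Omega=(w^0,\dots,w^h)$, $d=|\mathcal W|^{h+1}$, and $\Lambda=\sigma_{\min}^{-B^2(t_0+h+1)}$, once we verify (1).

For $\omega=(w^0,\dots,w^h)$, define

$$
M_i^\omega=\bigotimes_{t=0}^hM_i(w^t),\qquad A_i^\omega=(M_i^\omega,0),\qquad\nu_i^\times=\sum_\omega p_\omega(\theta)M_i^\omega .
$$

In case (b), drive $\tilde x$ by the same signals, tables, and uniform variables as $x_i$. The two agree after the first successful coin, so $\tilde x^h=x_i^h$ with probability at least $1-\zeta'$.

In both cases, the signal word and the output used to define $\Gamma_i$ are functions of $(\xi_i,\Omega)$. If $\xi_i$ and $\Omega$ were independent, their laws would be $\nu_i^\times$ and $\nu_i^\times\Gamma_i(\sigma_i)$. Therefore

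$$
|\nu_i-\nu_i^\times|\le2\Delta_i+2\zeta',\qquad|\rho_i-\nu_i^\times\Gamma_i(\sigma_i)|\le2\Delta_i+4\zeta' .
$$

Since $\Gamma_i$ is stochastic, these bounds give $|F_i(\theta)-(Ap(\theta))_i|\le6\Delta_i+8\zeta'$. This is (1) with $c=6$. In particular, $k$ and $R$ are bounded independently of $n$, and $k$ is also independent of $t_{\rm mix}$.

**(5) Estimating the evidence.** Each round of Proposition 3.4 is played as a sequence of blocks with fixed strategies. A block consists of $t_{\rm mix}\lceil\log_2(C/\gamma)\rceil$ unrecorded stages, followed by $h+1$ stages in which each agent records its signal word and its final pair $(y_i,s_i)$. Given the past, the law of this record is within $\gamma/C$ of the stationary law.

By the Azuma–Hoeffding inequality and a union bound, $C\gamma^{-2}\ln(2nN/\eta)$ blocks per round suffice. With probability at least $1-\eta$, every agent then estimates its evidence to within $\gamma$ in every round. Since $\gamma^{-2}=Cn^6$,

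$$
T\le C\,t_{\rm mix}\,n^{18}N\,\ln(2n)\,\ln(2nN/\eta),
$$

with $C$ independent of $n$ and $t_{\rm mix}$. Substituting $N$ and using the constant bound on $R$ proves the first claim, because $\ln^2(2n)=O(\sqrt n)$. Using $R\le n$ and $L=Ct_{\rm mix}$ proves the second. ∎

### Proof of Theorem 3.7

**(1) Beliefs and payoffs.** A *plan* specifies $a_i^t$ as a deterministic function of $(x_i^0,\dots,x_i^t,s_i^0,\dots,s_i^{t-1})$. The number of plans is bounded in terms of $B$ and $H$, and every strategy is equivalent to a mixture of plans. Each action sequence $\mathbf a\in\mathcal A_i^{H+1}$ is itself a plan.

A belief $\theta_i$ assigns to each sequence $\mathbf a$ a distribution $\theta_i[\mathbf a,\cdot]$ on signal words $\mathbf s\in\mathcal S_i^{H+1}$. The evidence $F_i(\theta)[\mathbf a,\cdot]$ is the law of agent $i$'s signal word when it plays $\mathbf a$ and the others play the responses defined in step (2).

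For a plan $P$, define

$$
c_P(\mathbf a,\mathbf s)=\sum_{x^0,\dots,x^H}\mathbb P(x_i^0=x^0)\prod_{t<H}\varphi_i(x^t,s^t,a^t)[x^{t+1}]\ \mathbf 1\{P\text{ selects }\mathbf a\}\sum_{t=0}^H\delta_i^tg_i(x^t,a^t,s^t),
$$

where the indicator is evaluated along $(x^0,\dots,x^H)$ and $\mathbf s$. Then $|c_P|\le H+1$. Put

$$
U_i(P;\theta_i)=\sum_{\mathbf a,\mathbf s}\theta_i[\mathbf a,\mathbf s]\,c_P(\mathbf a,\mathbf s).
$$

The probability of a full trajectory factors into two parts. One contains agent $i$'s local states and action choices. The other depends on those variables only through $\mathbf a$, and summing it over the environment and the other agents gives $F_i(\theta)[\mathbf a,\mathbf s]$. Hence $U_i(P;F_i(\theta))$ is the true expected payoff of $P$, including the agent's own effect on the environment.

**(2) Responses.** With probability $\kappa=\varepsilon/(6(H+1))$, agent $i$ plays a uniformly random action sequence. Otherwise it draws a plan from the softmax of $U_i(\cdot;\theta_i)$, at a fixed temperature small enough that the softmax loses at most $\varepsilon/3$. Let $\beta_i[P]$ be the resulting probability of $P$.

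If $\|F(\theta)-\theta\|_\infty\le26\zeta$, any deviation gains at most

$$
2\kappa(H+1)+\varepsilon/3+52(H+1)\zeta .
$$

This equals $\varepsilon$ for $\zeta=\varepsilon/(156(H+1))$.

**(3) Compressibility.** The probabilities $\beta_i[P]$ are Lipschitz in $\theta_i$ and bounded below by a positive constant. Additivity of relative entropy and Pinsker's inequality give (C1) with a constant $L$, as in the preceding proof.

Let $\xi_i$ consist of agent $i$'s plan and the uniform variables that generate its signals and local states. Let $\xi_0$ generate the environment, and let $\Omega=(w^1,\dots,w^H)$. Then $d=|\mathcal W|^H$, and $\Lambda$ is a constant. Define $M_i^\omega$ and $\nu_i^\times$ as before, including the fixed state $w^0$, and set $A_i^\omega[\mathbf a,\cdot]=M_i^\omega$ for every $\mathbf a$.

The event that the plan is $\mathbf a$ and the word is $\mathbf s$ has probability $\beta_i[\mathbf a]F_i(\theta)[\mathbf a,\mathbf s]$. If $\xi_i$ and $\Omega$ were independent, its probability would be $\beta_i[\mathbf a]\nu_i^\times[\mathbf s]$. Therefore

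$$
\sum_{\mathbf a}\beta_i[\mathbf a]\,\big|F_i(\theta)[\mathbf a,\cdot]-\nu_i^\times\big|\le2\Delta_i(\theta).
$$

Since $\beta_i[\mathbf a]\ge\kappa B^{-(H+1)}$, inequality (1) holds with $c=2B^{H+1}/\kappa$. By Propositions 3.2 and 3.3, $N\le Cn^{(d-1)/2}$.

**(4) Estimating the evidence.** Agent $i$ estimates $F_i(\theta)[\mathbf a,\mathbf s]$ by the empirical frequency of the event above, divided by the known number $\beta_i[\mathbf a]$. By Hoeffding's inequality and a union bound, $C\gamma^{-2}\ln(2nN/\eta)$ episodes per round give accuracy $\gamma$ throughout, with probability at least $1-\eta$. Proposition 3.4 gives the first bound. A coordinator needs only $N$ trials with constant accuracy $\zeta$, which gives the second. ∎

### Proof of Theorem 3.8

A function $f:\{1,\dots,m_0\}^r\to\{0,\pm e_1,\dots,\pm e_r\}$ is a *discrete Brouwer function* if it satisfies two conditions:

- $v+f(v)$ lies in the grid for every grid point $v$;
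- $\|f(v)-f(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$.

Chen and Teng [21, Theorem 2.2] proved the following. For fixed $r\ge2$ and all sufficiently large $m_0$, any randomized algorithm that finds a zero of every such function makes at least $c_rm_0^{r-1}$ queries in expectation on some function, where $c_r>0$.

**(1) Encoding the grid by a population.** Take $r=|\mathcal W|-1$ in part (i) and $r=|\mathcal W|^H-1$ in part (ii). Form $r$ groups of $n_0=\lfloor(n-1)/r\rfloor$ agents with actions $\{0,1\}$, and set $m_0=\lfloor\sqrt{n_0}/(12r)\rfloor$. Agents with no assigned role have zero payoff and no effect.

Let $\bar a_j$ be the fraction of group $j$ that plays $1$, and let $U_j$ be independent and uniform on $[0,1/4]$. Define a grid point $G$ by letting $G_j$ be

$$
\lceil3m_0(\bar a_j-1/3)+U_j\rceil
$$

clipped to $\{1,\dots,m_0\}$. For independent actions, put $\bar f=\mathbb Ef(G)$. Call the action probabilities *responsive* if the following hold for every $j$.

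- If $\bar f_j\ge1/(2r)$, each member of group $j$ plays $1$ with probability at least $0.9$.
- If $\bar f_j\le-1/(2r)$, each member of group $j$ plays $1$ with probability at most $0.1$.

**(2) Responsive profiles locate a zero.** Let $\mathcal E$ be the event that $3m_0|\bar a_j-\mathbb E\bar a_j|\le1/4$ for all $j$. By Chebyshev's inequality,

$$
\mathbb P(\mathcal E^c)\le36rm_0^2/n_0\le1/(4r).
$$

On $\mathcal E$, the argument of each ceiling lies in a known interval of length $3/4$. Hence $G$ lies in a box $\mathcal Q$ with at most two consecutive values in each coordinate. This box is determined by the action probabilities.

Suppose the profile is responsive and $f$ has no zero in $\mathcal Q$. The function $f$ cannot take both values $e_j$ and $-e_j$ in $\mathcal Q$. Therefore

$$
\|\bar f\|_1\ge\mathbb P(\mathcal E)-\mathbb P(\mathcal E^c)\ge1/2,
$$

and some $j$ has $|\bar f_j|\ge1/(2r)$.

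If $\bar f_j>0$, responsiveness gives $\mathbb E\bar a_j\ge0.9$. Then $G_j=m_0$ on $\mathcal E$, and so $f_j(G)\le0$ there. This implies $\bar f_j\le1/(4r)$, a contradiction. If $\bar f_j<0$, then $G_j=1$ on $\mathcal E$, and the same contradiction follows with signs reversed. Thus $\mathcal Q$ contains a zero.

Below we construct games in which every approximate equilibrium is responsive and each sample of $\Phi$ requires at most one query to $f$. Suppose a learner uses $T$ samples. Run it, check the at most $2^r$ points of $\mathcal Q$, and repeat upon failure. This finds a zero with at most $2(T+2^r)$ expected queries. By the theorem of Chen and Teng, $T=\Omega(n^{(r-1)/2})$, which is the claimed bound in both parts.

**(3) The game for part (i).** Let $\mathcal W=\{0,1,\dots,r\}$ and $s_i=w$. To generate $w^+$, draw $G$ and an independent uniform index $j\in\{1,\dots,r\}$. Set $w^+=j$ with probability $(1+\lambda f_j(G))/2$, and set $w^+=0$ otherwise. This kernel is within row-wise distance $\lambda$ of the kernel obtained from $f=0$. It does not depend on $w$, so $t_{\rm mix}=1$.

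A member of group $j$ receives $a_i(\mathbf 1\{s_i=j\}-1/(2r))$. In a $(\tau,\varepsilon)$-EEE, its gap

$$
Q_i(1)-Q_i(0)=\mu_i[j]-\frac1{2r}
$$

is within $\varepsilon$ of $\lambda\bar f_j/(2r)$. If $|\bar f_j|\ge1/(2r)$, the gap has the sign of $\bar f_j$ and magnitude at least $\lambda/(8r^2)\ge3\tau$. The preferred action then has probability at least $(1+e^{-3})^{-1}>0.9$. Hence the profile is responsive.

**(4) The game for part (ii).** Consider the graph on $\mathcal W^H$ that joins two trajectories whenever their first states differ. It is connected, so it has a spanning tree with edges $(\omega_j,\omega_j')$, for $j=1,\dots,r$. All agents observe $s_i=w$ and have $\delta_i=1$. Their local states record the time and their private histories, and those of the group members start deterministically.

Agent $n$ serves as a *guide*. Its initial local state is a uniform index $j\in\{1,\dots,r\}$. Its actions are the indices together with the maps $\mathcal W\to\mathcal W$, and they determine the transition as follows.

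- If the guide plays an index $j$, the next state is the first state of $\omega_j$ with probability $(1+f_j(G))/2$, and the first state of $\omega_j'$ otherwise.
- If the guide plays a map, that map is applied to the current state.

The guide is instructed to announce its index at stage $0$ and then to complete whichever of $\omega_j,\omega_j'$ has begun. At stage $1$ it does so with a map that sends the two distinct first states to the corresponding second states. At later stages it has seen $w^1$ and uses constant maps. It receives $1$ at stage $H$ if it obeyed at stages $0,\dots,H-1$, and $0$ otherwise. In an $\varepsilon$-Nash equilibrium, it therefore obeys with probability at least $1-\varepsilon$.

Let $\bar f$ refer to the actions at stage $0$. If the guide obeys, the law of $(w^1,\dots,w^H)$ is

$$
p=p^0+\sum_{j=1}^r\frac{\bar f_j}{2r}\big(e_{\omega_j}-e_{\omega_j'}\big),
$$

where $p^0$ does not depend on $f$. Delete edge $j$ from the tree, and let $V_j$ be the component that contains $\omega_j$. Put $\psi_j=\mathbf 1_{V_j}-p^0(V_j)$. Edge $j$ is the only tree edge leaving $V_j$, so $\mathbb E_p\psi_j=\bar f_j/(2r)$. A member of group $j$ receives $a_i^0\,\psi_j(w^1,\dots,w^H)$ at stage $H$ and nothing earlier.

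Fix an $\varepsilon$-Nash equilibrium, and let one member of group $j$ use any plan. This shifts the argument defining $G_j$ at stage $0$ by at most $3m_0/n_0$. Because of $U_j$, the law of $G$ changes by at most $12m_0/n_0$ in total variation. The member's later actions have no effect while the guide obeys. Coupling with the equilibrium play therefore shows that the trajectory law is within total variation distance $\varepsilon+12m_0/n_0$ of $p$.

Thus every plan with $a_i^0=1$ earns $\bar f_j/(2r)$ up to an error $\varepsilon+12m_0/n_0$, and every plan with $a_i^0=0$ earns zero. If $|\bar f_j|\ge1/(2r)$ and $n$ is large, the preferred initial action is better by at least $1/(8r^2)$. The other action then has equilibrium probability at most $8r^2\varepsilon<0.1$. Hence the profile is responsive. ∎
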